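# Patterns and the Redundancy Spectrum of Graph Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The pattern of an i.i.d. sequence is a sample from a limit of disjoint unions of cliques. We ask what redundancies arise when unions of cliques are replaced by an arbitrary hereditary class of graphs. We show that the worst-case minimax redundancy of $n$-vertex samples is either $\Omega(n)$ or one of**
$$\tfrac{k-1}{2}\log n+O(1),\qquad \Theta\big(n^{k/(k+2)}\big),\qquad \Theta\big(n/(\log\cdots\log n)^{2/k}\big),$$
**where $k$ is a positive integer. All these rates occur, and in the sublinear cases the expected redundancy obeys the same estimate. The worst-case redundancy is sublinear exactly when the graphs that can be sampled have bounded shrub-depth. Patterns and their complements account for the first jump, from $\log n$ to $n^{1/3}$.**

## I. INTRODUCTION

Data from an unknown, arbitrarily large alphabet can be compressed universally once the names of the symbols are discarded. What remains is the *pattern*, which records the positions that carry equal symbols. Patterns of i.i.d. sequences of length $n$ have redundancy $n^{1/3}$ up to logarithmic factors [2], [3].

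Santhanam and Madiman [1] treat two aspects of patterns side by side. They study the redundancy of mixture codes, and they identify pattern distributions with certain graph limits, namely those of disjoint unions of cliques. Together these suggest a question that does not seem to have been asked. Every hereditary class of graphs has a set of limits, and hence a redundancy. *Which redundancies are possible, and where do patterns stand among them?*

Let $\mathcal C$ be a hereditary class: it is closed under isomorphism and induced subgraphs, and we always assume that it has arbitrarily large members. Write $\hat R_n$ and $\bar R_n$ for the worst-case and expected minimax redundancies of $n$-vertex samples from its limits. The graphs that can appear as samples form the *core* $\mathcal C^*$. Let $u_n$ count the $n$-vertex graphs of the core up to isomorphism. With $\log^{(j)}$ denoting the $j$-fold iterated natural logarithm, put
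$$\rho_{1,k}(n)=n^{k/(k+2)},\qquad \rho_{h,k}(n)=\frac{n}{(\log^{(h-1)}n)^{2/k}}\quad(h\ge2).$$

**Theorem 1:** Every hereditary class satisfies exactly one of the following, with implied constants depending on the class.

1. For some integer $k\ge1$, both $\hat R_n$ and $\bar R_n$ are $\frac{k-1}{2}\log n+O(1)$.
2. For some integers $h,k\ge1$, both $\hat R_n$ and $\bar R_n$ are $\Theta(\rho_{h,k}(n))$, and $\log u_n=\Theta(\rho_{h,2k}(n))$.
3. $\hat R_n=\Theta(\log u_n)=\Omega(n)$, and $\bar R_n=\Omega(n\log^{(3)}n/\log^{(2)}n)$.

Case 3 holds if and only if the core has unbounded shrub-depth. All parameter values in cases 1 and 2 occur, and both lower bounds in case 3 are attained.

For example, patterns have redundancy $\Theta(n^{1/3})$, with no logarithmic factor. Disjoint unions of complete bipartite graphs give $\Theta(\sqrt n)$, and no hereditary class lies strictly between these two orders. Disjoint unions of complete multipartite graphs give $\Theta(n/\log^2 n)$. We do not determine the leading constants in case 2, or the possible orders of $\bar R_n$ in case 3.

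Section II collects the background. In Section III we represent cores of bounded shrub-depth by finite trees, and show how to recover the tree from the graph. Sections IV and V prove matching upper and lower bounds. Section VI completes the proof and returns to patterns and mixture codes.

## II. PRELIMINARIES

### A. The compression viewpoint

A graphon $W$ is a symmetric measurable $[0,1]$-valued function on the square of a probability space. The random graph $G(n,W)$ is formed by drawing i.i.d. points $X_1,\dots,X_n$ and joining each pair $i,j$ independently with probability $W(X_i,X_j)$. Denote its law by $p_W$.

The limits of $\mathcal C$ are the graphons for which $G(n,W)\in\mathcal C$ almost surely for every $n$ [10, Theorem 3.1]. With $W$ ranging over these and $q$ over distributions on graphs with vertex set $[n]$, define
$$\bar R_n=\min_q\sup_W D(p_W\|q),\qquad \hat R_n=\min_q\sup_W\max_G\log\frac{p_W(G)}{q(G)}.$$
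Clearly $\bar R_n\le\hat R_n$. Shtarkov's formula [6] states that
$$\hat R_n=\log\sum_G\sup_W p_W(G).\tag{1}$$
By exchangeability, the sum is unchanged if $G$ ranges over isomorphism classes, each given its total probability. By the redundancy–capacity theorem [7], $\bar R_n$ is attained by a mixture of the $p_W$, and it is at least the mutual information $I(W;G(n,W))$ under any prior.

Poisson sampling and quadratically spaced grids, which we use below, are familiar tools for patterns [3], [4]. Universal graph codes that match the entropy to first order are known for block models and sparse graphons [8], [9]. The entropy of limits of hereditary classes is studied at scale $n^2$ in [11].

### B. The graph limit viewpoint

A *looped graph* $H$ is a symmetric $\{0,1\}$-valued function on pairs from a countable set of *symbols*, including the diagonal. A sequence of symbols $x_1,\dots,x_n$ defines a graph on $[n]$ in which $i\ne j$ are adjacent when $H(x_i,x_j)=1$. Let $\mathcal G(H)$ be the class of these graphs, and let $P_{H,p}$ be the law of the graph of an i.i.d. sequence with marginal $p$. Patterns arise when $H$ is equality.

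Call $H$ *admissible* if $\mathcal G(H)\subseteq\mathcal C$. In that case each $P_{H,p}$ is one of the laws $p_W$. The first assertion below is a form of the twin property of Lovász and Szegedy; see [10, Remark 3.5].

**Lemma 1:** (a) A graph is in $\mathcal C^*$ if and only if it becomes admissible when loops are added suitably. Moreover,
$$\log u_n-n\le\hat R_n\le\log u_n.$$
(b) If $\mathcal C^*=\bigcup_i\mathcal G(H_i)$, then each $p_W$ is a limit of mixtures of laws $P_{H_i,p}$ with $p$ finitely supported.

*Proof:* (a) Sample uniformly from an admissible graph with $n$ symbols. With probability $n!/n^n\ge e^{-n}$, every symbol is drawn once and the sample is a copy of that graph.

Conversely, let $p_W(G)>0$, and split $G(nM,W)$ into $n$ groups of $M$ vertices. In some outcome belonging to $\mathcal C$, at least a fraction $p_W(G)$ of the transversals induce $G$. By Erdős's theorem [12], a set of transversals of fixed positive density contains all transversals of some $n$ subsets whose sizes tend to infinity with $M$. By Ramsey's theorem we may take each subset to be a clique or an independent set. Some assignment of these two options recurs for infinitely many $M$. Putting loops at the cliques makes $G$ admissible. The inequalities now follow from (1).

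(b) Almost surely $G(M,W)$ is the graph of a sequence of symbols of some $H_i$. Choosing $n$ of its vertices without replacement gives $p_W$. Choosing them with replacement gives a mixture of the required form, within $n^2/M$ in total variation. ∎

Symbols $x,y$ are *twins* if $H(x,\cdot)=H(y,\cdot)$. Two vertices of an ordinary graph are twins if no third vertex is adjacent to exactly one of them. Twin classes are cliques or independent sets, and any two are joined completely or not at all.

**Observation 1:** In the graph of a sequence, all occurrences of a symbol lie in one twin class. Suppose that $H[S]$ is twin-free and each symbol of $S$ occurs at least twice. Then the symbols of $S$ lie in distinct classes. These classes, with loops on the cliques, form a copy of $H[S]$.

Indeed, if $z\in S$ distinguishes $x$ from $y$, then $z$ has an occurrence other than any given occurrence of $x$ and of $y$.

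### C. The enumerative viewpoint

Jumps in the number of unlabelled graphs in a hereditary class were found in [13]. For $\omega$-categorical structures, Braunfeld [14] determined the subexponential growth rates, using Lachlan's structure theory [15]. The values of $\log u_n$ in case 2 are those on his list.

A class has *bounded shrub-depth* [17] if there are an integer $d$ and a finite set of colours such that each member has a *tree-model* of the following kind. Its vertices are the coloured leaves of a rooted tree, all at depth $d$. Adjacency is a function of the two colours and the depth of the lowest common ancestor.

The *half-graph* of order $r$ has two layers $\{x_1,\dots,x_r\}$ and $\{y_1,\dots,y_r\}$, with $x_i$ adjacent to $y_j$ when $i\le j$. The graph $sP_r$ consists of $s$ disjoint $r$-vertex paths, and its $j$th layer contains the $j$th vertex of each path. A *flip* of either graph adds to the adjacency, modulo 2, a symmetric function of the layers of the two vertices. We use the following result.

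**Theorem A** (Mählmann [18, Theorem 1.6])**:** A class has bounded shrub-depth if and only if, for some $r$, it excludes as induced subgraphs all flipped half-graphs of order $r$ and all flips of $rP_r$.

Bodor, Braunfeld and Hanson [16] used Theorem A to find a gap in the number of labelled graphs. They also decomposed hereditary classes of bounded shrub-depth into the finite induced subgraphs of finitely many $\omega$-categorical graphs. We follow their division into cases, and the first half of Lemma 2 is an explicit version of their decomposition. Counting alone does not give our upper bounds: in case 2, $\log u_n$ always has larger order than the redundancy.

## III. GRAPH LIMITS AND NESTED PATTERNS

### A. Representation by templates

A *template* is a finite rooted tree $T$ whose root is not a leaf. Each internal node $v$ carries a symmetric $\{0,1\}$-matrix $\Delta_v$, indexed by the leaves below $v$. The *depth* $h$ of $T$ is the greatest depth of an internal node, the root having depth 0. The *width* $k$ is the greatest number of children of an internal node at depth $h$.

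An *expansion* of $T$ is a rooted tree $U$ whose nodes have *types* in $T$, with the root having the type of the root. The children of a node of type $v$ consist of one node for each leaf child of $v$, and at least one copy of each internal child of $v$. The expansion is *thick* if there are always at least three copies. It is *full* if there are always countably infinitely many.

The leaves of $U$ are the symbols of the looped graph
$$H_U(x,y)=\sum_\alpha\Delta_\alpha(x,y)\pmod 2.\tag{2}$$
Here $\alpha$ runs over the internal nodes above both $x$ and $y$, and $\Delta$ is evaluated at types. Write $H_T$ for the graph of the full expansion, and $\mathcal G(T)=\mathcal G(H_T)$.

For an internal node $v$, define a graph $\Gamma_v$ on its children. Two children, possibly equal, are adjacent if $\Delta_v(\ell,\ell')=1$ for some leaves $\ell,\ell'$ at or below them respectively. Call $T$ *reduced* if:

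* (R1) for every internal $v$ other than the root, $\Gamma_v$ is connected and has an edge or a loop;
* (R2) any two sibling leaves have different rows in some $\Delta_v$.

**Lemma 2:** A core of bounded shrub-depth is a finite union of classes $\mathcal G(T)$ with $T$ reduced.

*Proof:* Enlarge the colours to record loops. All finite admissible graphs then have tree-models of one depth $d\ge1$ over one colour set. Fix one of the finitely many adjacency rules, and let $\mathcal D$ be the set of finite coloured trees of depth $d$ that define admissible graphs under it.

Order the trees by embeddings that preserve roots, parents and colours. The set $\mathcal D$ is closed downward. Higman's lemma [19] says that finite multisets over a well-quasi-order are well-quasi-ordered. Applying it $d$ times shows that there are finitely many minimal trees outside $\mathcal D$. Let $s\ge1$ bound their numbers of leaves.

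Define the *summary* of a leaf to be its colour. The summary of an internal node is the multiset of summaries of its children, with multiplicities of $s$ or more replaced by $\infty$. There are finitely many summaries, and each describes a countable tree. For $\tau\in\mathcal D$, let $\tau^+$ be the tree described by the summary of its root.

By induction on depth, $\tau$ embeds in $\tau^+$. Likewise every subtree of $\tau^+$ with at most $s$ leaves embeds in $\tau$, since it uses at most $s$ children of any node. Thus $\tau^+$ contains no forbidden tree, and its graph is admissible. By Lemma 1(a), the finitely many graphs obtained in this way generate $\mathcal C^*$.

To turn $\tau^+$ into a template, represent each infinite family of identical children by one marked child. Attach a new leaf below each old leaf, and contract all unmarked internal nodes except the root. The leaves of $\tau^+$ are now the leaves of the full expansion. Their adjacency is a function $E(\ell,\ell',v)$ of their types and the type $v$ of their lowest common internal ancestor. Let $\Delta_v$ be the difference modulo 2 between $E(\cdot,\cdot,v)$ and its value at the parent of $v$, subtracting nothing at the root. Then (2) holds.

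Finally, among templates with a given $\mathcal G(T)$, minimize the sum of the leaf depths. Subject to this, maximize the number of internal nodes. Each of the following moves preserves $\mathcal G(T)$ and would contradict that choice.

* If (R2) fails, delete one of the two leaves. Its symbols are twins of their siblings.
* If $v$ is not the root and $\Gamma_v$ is disconnected, split $v$ into two sibling nodes along the separation. This leaves $H_T$ unchanged.
* If $v$ is not the root, has one child and has $\Delta_v=0$, contract $v$. This leaves $H_T$ unchanged when the child is internal, and merges twins when it is a leaf.

The chosen template is therefore reduced. ∎

### B. Recovering the tree from the graph

For a non-root internal node $\alpha$ of an expansion, let $b(\alpha)$ count the children of its parent that have the same type as $\alpha$.

**Lemma 3:** Let $U$ be a finite thick expansion of a reduced template $T$, with $N$ leaves. Then $H_U$ is twin-free and
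$$|\mathrm{Aut}\,H_U|\le|T|^N\prod_\alpha b(\alpha).$$

*Proof:* Suppose first that $x,y$ are sibling leaves. Take the highest $v$ at which their rows differ, say in column $\ell$. By thickness, some $z$ of type $\ell$ has a lowest common internal ancestor with $x$ of type $v$. This $z$ distinguishes $x$ from $y$.

If $x,y$ are not siblings, we may assume that the parent $\alpha$ of $x$ is not above $y$. By (R1), some $z$ below $\alpha$ has $\Delta_\alpha(x,z)=1$. Choose $z'$ of the same type below another sibling copy of $\alpha$ that is not above $y$. Then $H_U(y,z)=H_U(y,z')$ but $H_U(x,z)\ne H_U(x,z')$. Hence $H_U$ is twin-free.

For a non-root node $\alpha$, let $H^\alpha$ be the graph on the leaves at or below $\alpha$ obtained by restricting (2) to $\alpha$ and its descendants. We show by upward induction that $H^\alpha$ is connected. This is trivial for a leaf.

Let $\beta$ be an internal child of $\alpha$, and let $xy$ be an edge of $H^\beta$. If it is not an edge of $H^\alpha$, then $\Delta_\alpha(x,y)=1$. Take $y'$ of the type of $y$ below a second copy of $\beta$, and $x'$ of the type of $x$ below a third. Then $x,y',x',y$ is a path in $H^\alpha$. So the leaves belonging to any one child lie in one component. Two distinct children are linked whenever their types are adjacent in the graph $\Gamma$, and (R1) gives connectivity.

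Now let $f$ be an automorphism of $H_U$ that preserves types. We show by downward induction that $f$ sends the leaves below any internal node $\alpha$ to leaves below a single node of the same type. This is trivial at the root. Otherwise, let $xy$ be an edge of $H^\alpha$. By induction, $f(x)$ and $f(y)$ share ancestors of all types strictly above that of $\alpha$. If they shared no further ancestor, (2) would give $H_U(f(x),f(y))\ne H_U(x,y)$. Connectivity completes the induction.

The same holds for $f^{-1}$, so $f$ comes from a type-preserving automorphism of $U$. Choosing images from the root downward shows that there are at most $\prod_\alpha b(\alpha)$ of these. The type-preserving subgroup has index at most $|T|^N$, the number of assignments of types to symbols. ∎

## IV. UPPER BOUNDS

The bound $\log u_n$ pays for describing every multiplicity exactly. To do better, we dominate all Poisson laws by mixtures from a sparse family of distributions. A grid with spacing $\delta$ standard deviations will lose only $O(\delta^4)$, which is what avoids logarithmic factors. Put $\varphi(w)=-\log(1-w)$.

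**Lemma 4:** For $0<t\le1$ there is a countable family of distributions $q_i$ on $\{0,1,\dots\}$, with positive weights $w_i$, such that $q_0$ is the point mass at 0 and
$$w_0=1,\qquad w_i\le\frac1{1+t}\ \ (i\ne0),\qquad\sum_{i\ne0}\varphi(w_i)=O(t^{-1/2}).\tag{3}$$
For every $\lambda\ge0$ there is a probability vector $\pi$ such that, pointwise,
$$\mathrm{Poi}_\lambda\le e^{6t\lambda}\sum_i\pi_iw_iq_i.\tag{4}$$

*Proof:* Include the point mass at each $j\ge0$, with weight $1/(1+tj^2)$. These contribute $\sum_{j\ge1}\log(1+1/(tj^2))=O(t^{-1/2})$ to (3). They give (4) for $\lambda\le1$, since then
$$\sum_j\mathrm{Poi}_\lambda(j)(1+tj^2)=1+t(\lambda+\lambda^2)\le e^{2t\lambda}.$$

For larger $\lambda$, use the grid that starts at 1 and steps from $a$ to $a+\delta\sqrt a$, where $\delta=\min\{1,(ta)^{1/4}\}$. Write $\lambda=a+u\delta\sqrt a$ with $0\le u\le1$, and expand
$$L_u(y)=\frac{\mathrm{Poi}_\lambda(y)}{\mathrm{Poi}_a(y)}=\sum_{r\ge0}u^rf_r(y).$$
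Expectations in this proof are under $\mathrm{Poi}_a$. The identity $\mathbb E L_uL_{u'}=e^{\delta^2uu'}$ shows that the $f_r$ are orthogonal, with $\mathbb Ef_r^2=\delta^{2r}/r!$. Also $f_0=1$ and $f_1(y)=\delta(y-a)/\sqrt a$, so $\mathbb Ef_1^4\le4\delta^4$.

For $0\le r\le3$, set
$$F_r=f_0+\dots+f_r,\qquad g_r=F_r^++\sum_{j\ge4}|f_j|,$$
where superscripts $\pm$ denote positive and negative parts. Summation by parts gives
$$L_u\le(1-u)g_0+(u-u^2)g_1+(u^2-u^3)g_2+u^3g_3,\tag{5}$$
a convex combination.

For real $z$ we have $(\frac12+z)^-\le\min\{z^4,z^2/2\}$. Thus $F_r^-\le f_1^4+(F_r-F_1)^2/2$ for $r\ge1$, while $F_0^-=0$. Since $\mathbb EF_r=1$,
$$1\le\mathbb Eg_r\le1+4\delta^4+\tfrac13\delta^4+\sum_{j\ge4}\frac{\delta^j}{\sqrt{j!}}\le1+5\delta^4\le e^{5ta}.$$
At each grid point, include the four distributions $g_r\mathrm{Poi}_a/\mathbb Eg_r$, each with weight $e^{-ta}$. Then (5) implies (4).

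It remains to check the sum in (3). For an integer $s\ge0$, put $z=2^st$. The interval $[2^s,2^{s+1})$ contains at most $2t^{-1/2}\max\{z^{1/2},z^{1/4}\}$ grid points, each contributing at most $4\varphi(e^{-z})$. The sum of $\max\{z^{1/2},z^{1/4}\}\varphi(e^{-z})$ over any geometric progression of ratio 2 is bounded by an absolute constant. ∎

Given such weights, a *labelling* assigns an index $i$ to each symbol of $H_T$, with all but finitely many indices equal to 0. Its weight is the product of the $w_i$. Let $Z(t)$ be the total weight of labellings, counted up to type-preserving automorphisms of the full expansion.

**Lemma 5:** Let $T$ have depth $h\ge1$ and width $k$, and let $\gamma\in\{\frac12,1\}$. Suppose the weights satisfy (3) with $t^{-\gamma}$ in place of $t^{-1/2}$. Then $t=t(n)$ can be chosen so that
$$tn+\log Z(t)=O(\rho_{h,2\gamma k}(n)).$$

*Proof:* Let $Z_v$ be the corresponding total below one node of type $v$. Let $\Lambda_v$ be the sum of $\varphi(\text{weight})$ over its nonzero orbits. An orbit consists of an index for each leaf child of $v$ and a finite multiset of nonzero orbits for each internal child. Hence, if $v$ has $j$ leaf children,
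$$\log Z_v=j\log\sum_iw_i+\sum_{v'\text{ an internal child of }v}\Lambda_{v'}.\tag{6}$$

We have $\sum_iw_i=O(t^{-\gamma})$. By convexity, $\varphi(ww')\le w'\varphi(w)$ for $w'\le1$. At depth $h$, singling out one nonzero index therefore gives $\Lambda_v=O(t^{-\gamma k})$. At every depth, nonzero orbits have weight at most $1/(1+t)$, so $\Lambda_v\le(1+1/t)Z_v$.

Now apply (6) from depth $h-1$ upward. At depth $h-1$ it gives $\log Z_v=O(t^{-\gamma k})$. Each further step adds one exponential and a factor $O(1/t)$, which can be absorbed into the innermost constant. Thus
$$\log Z(t)\le\exp^{(h-1)}(Ct^{-\gamma k}).$$
For $h=1$, take $t=n^{-1/(1+\gamma k)}$. For $h\ge2$, solve $Ct^{-\gamma k}=\log^{(h-1)}\sqrt n$, so that $\log Z(t)\le\sqrt n$. ∎

Let $S_n(T)=\sum_G\sup_pP_{H_T,p}(G)$, with $p$ finitely supported. Let $u_n(T)$ count the $n$-vertex members of $\mathcal G(T)$ up to isomorphism.

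**Proposition 1:** If $T$ has depth 0, then $\log S_n(T)\le\frac{k-1}2\log n+O(1)$. If $h\ge1$, then $\log S_n(T)=O(\rho_{h,k}(n))$ and $\log u_n(T)=O(\rho_{h,2k}(n))$.

*Proof:* For $h=0$, the graph is a function of an i.i.d. sequence over $k$ symbols, and the classical finite-alphabet bound [6] applies.

Let $h\ge1$. Draw each symbol $x$ independently a $\mathrm{Poi}_{np(x)}$ number of times, and let $\tilde P_p$ be the law of the resulting unlabelled graph. Conditioning on a total of $n$ draws shows that $P_{H_T,p}(G)\le e\sqrt n\,\tilde P_p(G)$ for unlabelled $G$.

Multiply (4) over the support of $p$, using index 0 elsewhere. A labelling prescribes independent multiplicities with laws $q_i$. Both its weight and the law of the resulting unlabelled graph depend only on its orbit $o$. Call them $w(o)$ and $Q_o$. The product of the vectors $\pi$ gives each orbit mass at most 1, so
$$\tilde P_p(G)\le e^{6tn}\sum_ow(o)Q_o(G).$$
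The right side does not depend on $p$. Summing over $G$ gives $S_n(T)\le e\sqrt n\,e^{6tn}Z(t)$. Apply Lemma 5 with $\gamma=\frac12$.

For the count, label each symbol by its multiplicity $j$, with $w_j=e^{-tj}$. Then $\sum_{j\ge1}\varphi(w_j)=O(1/t)$ and $u_n(T)\le e^{tn}Z(t)$. Apply Lemma 5 with $\gamma=1$. ∎

## V. LOWER BOUNDS

### A. Reading probabilities from twin classes

We hide a message in the probabilities of the symbols and read it from the sizes of twin classes. Symbols missing from the sample can merge classes or create symmetries, so the bound must allow for deletions. Put $\epsilon_m=(1+m^2)e^{-m^2}$.

**Lemma 6:** Let $H$ be admissible with $N$ symbols, let $m\ge2$ be an integer, and let $n\ge40m^2N$. Delete each symbol independently with probability $\epsilon_m$. Suppose that, with probability at least $0.9$, the survivors contain a set $S$ such that $|S|\ge N-d$, $H[S]$ is twin-free, and $|\mathrm{Aut}\,H[S]|\le K$. Then
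$$\bar R_n\ge0.7\big[(N-2d)\log m-\log K-18N-\log(n+1)\big]-\log2.$$

*Proof:* Choose $a$ uniformly from $\{m+1,\dots,2m\}^N$. Draw an infinite i.i.d. sequence with probabilities proportional to $a_x^2$, and let $G$ be the graph of its first $n$ terms. Given $a$, let $M$ be an independent Poisson variable of mean $\sum_xa_x^2$. Let $Y_x$ count the occurrences of $x$ among the first $M$ terms. The pairs $(a_x,Y_x)$ are independent, and $Y_x$ is conditionally Poisson with mean $a_x^2$.

Each of the following events has probability at least $0.9$.

* $M\le n$, by Markov's inequality.
* The symbols with $Y_x\ge2$ contain a set $S$ as in the statement, since $\Pr(Y_x\le1)\le\epsilon_m$.
* $\sum_x|a_x-\lfloor\sqrt{Y_x}\rfloor|\le20N$. Indeed, $|a_x-\sqrt{Y_x}|\le|a_x^2-Y_x|/a_x$ has mean at most 1.

When all three hold, we can specify $a$ from $G$ as follows.

1. Give $M$, in at most $n+1$ ways. The graph on the first $M$ vertices has at most $N$ twin classes.
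2. Give $S$ and the set of classes containing its symbols, in at most $4^N$ ways.
3. Match these classes to $S$. By Observation 1, there are at most $K$ ways.
4. Give the set $S'\subseteq S$ of symbols that have a class to themselves, in at most $2^N$ ways. Each symbol outside $S$ spoils at most one class, so $|S'|\ge N-2d$.
5. For $x\in S'$, the class size is $Y_x$. Give the differences $a_x-\lfloor\sqrt{Y_x}\rfloor$, in at most $2^N\binom{21N}{N}\le2^{22N}$ ways.
6. Give the remaining coordinates, in at most $m^{2d}$ ways.

So, with probability at least $0.7$, $a$ belongs to a list determined by $G$ of size at most $L=(n+1)K2^{25N}m^{2d}$. Fano's inequality for lists gives $I(a;G)\ge0.7\log(m^N/L)-\log2$. ∎

### B. Bounded shrub-depth

**Proposition 2:** Let $T$ be reduced, with $\mathcal G(T)\subseteq\mathcal C$. If $h=0$, then $\bar R_n\ge\frac{k-1}2\log n-O(1)$. If $h\ge1$, then $\bar R_n=\Omega(\rho_{h,k}(n))$ and $\log u_n=\Omega(\rho_{h,2k}(n))$.

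*Proof:* For $h=0$, the graph $H_T$ is twin-free on $k$ symbols, and we may assume $k\ge2$. Choose $p$ uniformly subject to $\min_xp(x)\ge1/(2k)$, and let $Y$ be the vector of multiplicities. Since $\mathbb E\|p-Y/n\|^2\le1/n$, the Gaussian maximum entropy bound gives $I(p;Y)\ge\frac{k-1}2\log n-O(1)$. Except with exponentially small probability, every symbol occurs twice, and then the graph determines $Y$ up to order. The entropy of $Y$ given the graph is therefore $O(1)$, which proves the claim.

Let $h\ge1$. Choose a path $v_0,\dots,v_h$ from the root to an internal node with $k$ children. Form an expansion $U$ in which each node of type $v_{j-1}$ has $b_j$ children of type $v_j$, and all other internal children are copied three times. We will choose the $b_j$ tending to infinity, with
$$\log b_j\le b_{j+1}+1\qquad(1\le j<h).\tag{7}$$
Put $B=b_1\cdots b_h$, and call the nodes of types $v_0,\dots,v_h$ *spine nodes*. Assign every other node to its lowest spine ancestor. Each spine node receives $O(1)$ nodes, so the number $N$ of symbols satisfies $kB\le N=O(B)$.

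By Lemma 3 and (7), every thick expansion inside $U$ has a twin-free graph with at most $K$ automorphisms, where
$$\log K=O(B)+\sum_{j=1}^hb_1\cdots b_j\log b_j\le B\log b_h+O(B).\tag{8}$$

Now delete symbols with probability $\epsilon_m$. Call a spine node *sound* if all symbols assigned to it survive and, unless its type is $v_h$, its first three spine children are sound. Soundness involves only $O(1)$ symbols, so it fails with probability $O(\epsilon_m)$.

Let $S$ consist of the symbols whose spine ancestors are all sound. If nonempty, $S$ is the leaf set of a thick expansion. Also $\mathbb E(N-|S|)=O(\epsilon_mN)$. For large $m$, Lemma 6 therefore applies with $d=N/m$, provided $40m^2N\le n$. It gives
$$\bar R_n\ge0.7B(k\log m-\log b_h-C)-O(\log n),$$
where $C$ depends only on $T$ and is at least the implied constant in (8).

Take $m=\lceil(e^{C+1}b_h)^{1/k}\rceil$. Then $\bar R_n\ge0.7B-O(\log n)$ whenever
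$$Bb_h^{2/k}\le cn,\tag{9}$$
for a suitable constant $0<c<1$. Set $b_j=\lceil\log^{(j-1)}n\rceil$ for $2\le j\le h$, and let $b_1$ be the largest integer allowed by (9). Then (7) holds and $B=\Theta(\rho_{h,k}(n))$.

For the count, make the same choices with (9) replaced by $Bb_h^{1/k}\le cn$. Now $B=\Theta(\rho_{h,2k}(n))$, and $(m+1)N\le n$ if $c$ is small. Give all symbols but one any multiplicities in $\{2,\dots,m+1\}$, and give the last symbol the remainder. Observation 1 yields $u_n\ge m^{N-1}/K$. By (8), $\log u_n\ge B-\log m$. ∎

### C. Unbounded shrub-depth

We show that the graphs of Theorem A have few symmetries. The idea of undoing a flip by comparing parallel paths is from [18].

**Lemma 7:** The following hold for any assignment of loops, with $N$ denoting the number of vertices of the whole graph.

(a) A flipped half-graph has a twin-free induced subgraph with at least $N-3$ vertices and at most $3^N$ automorphisms.

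(b) Restrict a flip of $11P_r$ to a union of $c$ intervals of layers, each of length at least 4. The result is twin-free and has at most $N^{11c}$ automorphisms.

*Proof:* (a) Vertices in the same layer have different numbers of neighbours in the other layer, so they are not twins. If $x_i$ and $y_j$ are twins, then $H(x_i,y_l)$ is constant over $l\ne j$, which forces $i\in\{1,2,r\}$. Keeping one vertex from each twin class thus removes at most three vertices and leaves a twin-free graph.

Colour each class according to whether it meets the first layer, the second, or both. An automorphism preserving these three colours lifts to one that preserves the layers, and hence is the identity. So there are at most $3^N$ automorphisms.

(b) Off the diagonal, write $H=F+\Phi$ modulo 2, where $F$ is a union of paths with at least four vertices each and $\Phi$ depends only on layers. For $x\ne y$, count the other vertices that distinguish them in $H$.

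If $x,y$ have equal rows in $\Phi$, the count is between 1 and 4. If their rows differ on some layer, the count is at least $11-2-4=5$. Thus $H$ is twin-free, and its automorphisms preserve the partition into classes of equal rows.

The value of $\Phi(x,\cdot)$ on a class is the majority value of $H(x,z)$ over $z\ne x$ in that class. Automorphisms therefore preserve $\Phi$, and hence $F$. They are determined by the images of one end of each of the at most $11c$ paths. ∎

**Proposition 3:** If $\mathcal C^*$ has unbounded shrub-depth, then case 3 of Theorem 1 holds.

*Proof:* By Theorem A and Lemma 1(a), for every $r\ge11$ there is an admissible graph that is, apart from loops, a flipped half-graph of order $r$ or a flip of $11P_r$.

For the worst case, let $M=600$ and $r=\lfloor n/(22M)\rfloor$. For large $n$, Lemma 7 gives a twin-free admissible graph with $r\le N\le11r$ symbols and at most $3^N$ automorphisms. Give all symbols but one any multiplicities $y_x\in\{M+1,\dots,2M\}$, and give the last symbol the remainder of $n$. Under $p=y/n$, the multiplicity vector $y$ has probability
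$$\frac{\prod_x\mathrm{Poi}_{y_x}(y_x)}{\mathrm{Poi}_n(n)}\ge\prod_x\frac1{e\sqrt{y_x}}.$$
By Observation 1, at most $3^N$ of these vectors give the same unlabelled graph. Hence (1) gives
$$e^{\hat R_n}\ge\frac1{3^Ne\sqrt n}\left(\frac M{e\sqrt{2M}}\right)^{N-1}\ge\frac{6^{N-1}}{3^Ne\sqrt n}.$$
So $\hat R_n=\Omega(n)$, and Lemma 1(a) then gives $\hat R_n=\Theta(\log u_n)$.

For the expected redundancy, let $m=\lceil2\sqrt{\log\log n}\rceil$ and $L=\lceil\log n\rceil$, so that $\epsilon_mL\to0$. Let $r$ be the largest multiple of $L$ with $440m^2r\le n$, and delete symbols as in Lemma 6.

In a half-graph, keep the pairs $x_i,y_i$ that both survive and apply Lemma 7(a). In a flip of $11P_r$, cut the layers into intervals of length $L$, keep the intervals that survive entirely, and apply Lemma 7(b). In the latter case there are at most $N^{N/L}\le e^N$ automorphisms.

In both cases the expected number of discarded symbols is $o(N)$. Lemma 6 applies with $d=N/4$ and $K=3^N$, giving $\bar R_n=\Omega(N\log m)$. Since $N=\Theta(n/m^2)$, this is the stated bound. ∎

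## VI. THE SPECTRUM AND THE PLACE OF PATTERNS

### A. Completing the classification

We first check that the bounds of case 3 cannot be raised.

**Proposition 4:** Let $\mathcal C=\mathcal G(H)$, where $H$ is the loopless infinite path on $\mathbb Z$. Then $\hat R_n=\Theta(n)$ and $\bar R_n=\Theta(n\log^{(3)}n/\log^{(2)}n)$.

*Proof:* The core contains every $rP_r$, so Theorem A and Proposition 3 give the lower bounds.

For the upper bounds, it suffices to bound the length of a code for the unlabelled graph, since the labelling is then uniform under every $p_W$. By Lemma 1(b), expected length need only be checked under finitely supported $p$ on $\mathbb Z$.

Put $L=\lceil\sqrt{\log n}\rceil$ and $\mu=\frac18\log\log n$. A *run* is a maximal interval of symbols that occur, recorded as its list of multiplicities. The multiset of runs determines the unlabelled graph. Call a run *small* if it has fewer than $2L$ symbols and at most $\log n$ occurrences. There are at most $(1+\log n)^{2L}=n^{o(1)}$ kinds of small run, so giving the number of each kind costs $n^{o(1)}$ nats.

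If the other runs contain $J$ symbols in all, listing them costs at most
$$\log(n+1)+\log\binom nJ+J\log2\le\log(n+1)+J\log(2en/J).$$
This is always $O(n)$. By concavity, it remains to show that $\mathbb EJ=O(n/\mu)$.

Runs with fewer than $2L$ symbols contribute at most $2Ln/\log n$ to $J$. For the others, cut $\mathbb Z$ into blocks of length $L$. A run with $j\ge2L$ symbols contains at least $j/(3L)$ whole blocks.

At most $n/(L\mu)$ blocks $A$ have $np(A)>L\mu$. In any other block $A$, at least $L/2$ symbols have $np(x)\le2\mu$. For large $n$, each of these occurs with probability at most $\min\{np(A),1-e^{-3\mu}\}$. Multinomial counts are negatively associated [20], so the probability that all of them occur is at most
$$np(A)(1-e^{-3\mu})^{L/2-1}\le np(A)\exp\big(-\tfrac13(\log n)^{1/8}\big).$$
Summing over blocks gives
$$\mathbb EJ\le\frac{2Ln}{\log n}+\frac{3n}\mu+3Ln\exp\big(-\tfrac13(\log n)^{1/8}\big)=O(n/\mu).\qquad∎$$

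*Proof of Theorem 1:* Propositions 3 and 4 cover unbounded shrub-depth. Otherwise, write $\mathcal C^*=\bigcup_i\mathcal G(T_i)$ as in Lemma 2. Let $(h,k)$ be the lexicographically largest pair of depth and width among the $T_i$.

By (1) and Lemma 1(b), $e^{\hat R_n}\le\sum_iS_n(T_i)$. Also $u_n\le\sum_iu_n(T_i)$. The rates increase in lexicographic order, so Propositions 1 and 2 give case 1 when $h=0$ and case 2 when $h\ge1$.

To realize a given pair $(h,k)$, take a path $v_0,\dots,v_h$ with $k$ leaves attached to $v_h$. Let $\Delta_{v_0}$ be the identity matrix, and let all other matrices consist of ones. This template is reduced, and $\mathcal G(T)$ is a hereditary class equal to its own core. ∎

The examples in the introduction come from reduced templates whose root matrix is zero. Patterns have $(h,k)=(1,1)$ and $\Delta_{v_1}=1$. Unions of complete bipartite graphs have $(h,k)=(1,2)$, with $\Delta_{v_1}$ equal to 1 exactly off the diagonal. Unions of complete multipartite graphs have $(h,k)=(2,1)$ and $\Delta_{v_1}=\Delta_{v_2}=1$.

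### B. Patterns and mixture codes

Up to complementation, patterns are the only cause of the first jump.

**Corollary 1:** If a hereditary class has $\bar R_n=o(\sqrt n)$, then either case 1 holds, or both redundancies are $\Theta(n^{1/3})$ and the class contains all disjoint unions of cliques or all their complements.

*Proof:* Outside case 1, Theorem 1 forces $(h,k)=(1,1)$. One of the reduced templates then has a node $v$ at depth 1 with a single leaf $\ell$. By (R1), $\Delta_v(\ell,\ell)=1$. On symbols of type $\ell$, formula (2) is equality or its complement. ∎

The Ewens and Pitman–Yor mixtures have at least linear redundancy already for patterns [1], [5]. For expected redundancy, a different mixture serves all the classes of cases 1 and 2 at once.

**Corollary 2:** There is a single exchangeable random graph on $\mathbb N$ whose expected redundancy is at most $\bar R_n+O(\log n)$ for every hereditary class with $\hat R_n=o(n)$. The implied constant depends on the class.

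*Proof:* The limits of a class depend only on its core. By Theorem 1 and Lemma 2, only countably many cores are involved. For the $i$th core and each $n$, choose a prior on graphons whose mixture attains $\bar R_n$. Combine these priors with weights $2^{-i}/(n(n+1))$. ∎
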